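# WHICH CLOSED SETS IN $R^n$ ADMIT A CONSTRAINT QUALIFICATION?

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Consider the problem

$$\text{Maximize } \{f(x)\mid g(x)\in A_Y\}, \tag{1.1}$$

in which $X$ and $Y$ are real Banach spaces, $f:X\to R$ and $g:X\to Y$ are differentiable,¹ and $A_Y$ is convex. Varaiya [1] derives necessary conditions for (1.1) from the constraint qualification KT of Kuhn and Tucker [2], or from the weak qualification W of Arrow, Hurwicz and Uzawa [3]. In his formulation the qualification is imposed at every feasible point, $Y$ is arbitrary, and $g'$ need not be continuous.

Both qualifications depend on how the feasible set is written: they hold for $x\ge0$ and fail for $x^3\ge0$. We ask which closed sets can be written so that they hold. For $X=R^n$ we obtain the following answers.

1. A closed set can be written so that KT holds if and only if each of its local cones is convex and consists of attainable directions. No relation between the cones at different points is needed. One can then take $Y=C[0,1]$, with an exact multiplier rule and a global error bound (Theorem 4.2).
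2. The analogous pointwise condition for W is not sufficient. We determine all the families of multiplier sets that can occur on a given closed set, and deduce a necessary and sufficient condition for W (Theorem 4.1 and its corollaries).
3. The generality of [1] is needed even with three variables. There is a closed set in $R^3$ which can be written so that KT holds, but for which even W forces $Y$ to be infinite-dimensional and $g'$ to be discontinuous (Theorem 4.3).

The first criterion fails in every infinite-dimensional $X$. For superreflexive $X$ we characterize instead the closed sets that can be written with local error bounds (Theorem 4.4).

Gould and Tolle [4] related qualifications to the geometry of the feasible set at a point. Agunwamba [5] studied their restoration by finitely many redundant constraints, and Andreani *et al.* [6] study local reformulations of a finite system. Here one system must serve at all points of the set. Our construction of smooth minorants is closest to the work of Spingarn [7] and of Duda and Zajíček [8]; see [9] for the corresponding sets. These authors assume estimates that are locally uniform in the base point, which we do not have. Theorem 4.1 is a sublinear counterpart of the extension theorem of Aversa, Laczkovich and Preiss [10].

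Sec. 2 contains the definitions, Sec. 3 the construction of constraints, and Sec. 4 the main results.

## II. PRELIMINARY RESULTS

Throughout, $A$ is a nonempty closed subset of $X$ and $d_A$ is the distance to $A$. We write $B(x,r)$ for the closed ball and $F'(p;z)$ for the one-sided directional derivative. The cones below and the two qualifications are those of [1].

**Def. 2.1** Let $p\in A$.

- The *local cone* $LC(A,p)$ consists of the limits of sequences $\lambda_m(x_m-p)$ with $\lambda_m\ge0$, $x_m\in A$ and $x_m\to p$.
- The *local polar* $LP(A,p)$ consists of the $x^*\in X^*$ which are nonpositive on $LC(A,p)$.
- The cone $AD(p)$ of *attainable directions* consists of the right derivatives $x'(0)$ of arcs² $x:[0,1]\to A$ with $x(0)=p$.

The first two notions are used for arbitrary sets. The closed convex cone generated by $C$ is denoted by $Co\,C$.

**Def. 2.2** A *description* of $A$ consists of a Banach space $Y$, a convex set $A_Y\subseteq Y$ and a differentiable map $g:X\to Y$ with $A=g^{-1}(A_Y)$. Put
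$$L(p)=\{z\mid g'(p)z\in LC(A_Y,g(p))\}.$$
This is a closed convex cone, and $AD(p)\subseteq LC(A,p)\subseteq L(p)$ by [1, Lemma 3.3]. The description *satisfies KT* if $L(p)=AD(p)$ for all $p\in A$. It *satisfies W* if $L(p)=Co\,AD(p)$ for all $p\in A$.

A description is *standard* if $Y=C(T)$ with $T$ compact, $A_Y$ is the cone of nonnegative functions, and $T=[0,1]$ in case $X$ is separable.

**Def. 2.3** The *residual* of a description is $F(x)=\operatorname{dist}(g(x),A_Y)$. For $p\in A$ let $\Delta_p(w)=\operatorname{dist}(w,LC(A_Y,g(p)))$. The *gauge* and the *multiplier set* at $p$ are
$$\sigma_p(z)=\Delta_p(g'(p)z),\qquad \Sigma(p)=\{y^*\cdot g'(p)\mid y^*\in LP(A_Y,g(p)),\ \|y^*\|\le1\}.$$
The gauge is nonnegative and sublinear, and its zero set is $L(p)$.

**Def. 2.4** A real function $F$ is *convex to first order at $p$* if there is a continuous convex function $\phi_p$ on a ball about $p$ with $\phi_p(p)=F(p)$ and $F(y)-\phi_p(y)=o(\|y-p\|)$.

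**Lemma 2.1** For any description and any $p\in A$:

(a) the residual is convex to first order at $p$;

(b) $\Delta_p(w)=\inf_{\theta>0}\theta^{-1}\operatorname{dist}(g(p)+\theta w,A_Y)$, and $\sigma_p=F'(p;\cdot)$;

(c) $\Sigma(p)=\{x^*\mid x^*\le\sigma_p\}$.

**Proof** (a) Take $\phi_p(y)=\operatorname{dist}(g(p)+g'(p)(y-p),A_Y)$.

(b) The sets $(A_Y-g(p))/\theta$ increase as $\theta\downarrow0$, and their union is dense in $LC(A_Y,g(p))$. Hence the infimum is a limit as $\theta\downarrow0$ and equals $\Delta_p(w)$. Now use the function in (a).

(c) The distance to a closed convex cone is the support function of the part of its polar in the unit ball. Thus $\sigma_p$ is the support function of the weak* compact convex set $\Sigma(p)$. Q. E. D.

**Remark 2.1** In $R^n$, compactness of the unit sphere gives two further facts.

(a) If $F$ is convex to first order at $p$, then $F(p+v)=F(p)+F'(p;v)+o(\|v\|)$.

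(b) If $p\in E$, then $\operatorname{dist}(q-p,LC(E,p))=o(\|q-p\|)$ as $q\to p$ in $E$.

## III. CONSTRUCTION OF CONSTRAINTS

We now construct a description whose residual is prescribed to first order. The plan is to touch the residual from below at each point $x$ by a differentiable function $h_x$. The difficulty is that the $h_x$ must be differentiable uniformly in $x$ at every point. We first choose affine minorants at all scales, and then join them.

**Lemma 3.1** Let $F:X\to[-1,1]$ be convex to first order at every point. There are continuous affine functions $\ell_{x,r}$, for $x\in X$ and $0<r\le1$, with the following properties.

(i) $-3\le\ell_{x,r}\le F$ on $B(x,r)$.

(ii) For each $p\in X$ and $\epsilon>0$ there is $\delta\in(0,1]$ such that, whenever $d=\|x-p\|\le\delta$, some continuous affine $\ell$ with $\ell(x)=F(x)$ satisfies
$$|\ell_{x,r}-\ell|\le\epsilon(r+d)\ \text{ on } B(x,r),\qquad 0<r\le\delta. \tag{3.1}$$

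**Proof** (a) *Radii.* Let $\epsilon_k=2^{-k}$ for $k\ge0$. Let $R_k(p)$ be the largest $R\in\{1,\frac12,\frac13,\dots\}$ such that
$$F((1-t)y+tz)\le(1-t)\big[F(y)+\epsilon_k\|y-p\|\big]+t\big[F(z)+\epsilon_k\|z-p\|\big] \tag{3.2}$$
whenever $0\le t\le1$ and $\|y-p\|,\|z-p\|<2R$. Such an $R$ exists because $|F-\phi_p|\le\frac12\epsilon_k\|\cdot-p\|$ near $p$. Clearly $R_{k+1}(p)\le R_k(p)$. For fixed $R$ the set of points $p$ with this property is closed. Hence
$$R_k(q)\le R_k(p)\quad\text{for all $q$ near $p$.} \tag{3.3}$$

(b) *Slopes.* Given $x$ and any sequence $R_0,R_1,\dots$ in $(0,1]$, define on $X^*$ the weak* lower semicontinuous functions
$$\Phi_k(a)=\sup_{\|v\|\le R_k}\{F(x)+a(v)-F(x+v)-2\epsilon_k\|v\|\}.$$
Since $\Phi_0(0)\le2$ and $\Phi_0(a)\ge R_0\|a\|-4$, the function $\Phi_0$ has a minimizer $a_0$, and $\|a_0\|\le6/R_0$. For $k\ge1$ let $a_k$ minimize $\Phi_k$ on $B(a_{k-1},3\epsilon_{k-1})$. Make these choices so that $a_k$ depends only on $x,R_0,\dots,R_k$. Then $a_k$ converges to some $a_\infty$, and
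$$\|a_\infty-a_k\|\le6\epsilon_k,\qquad \|a_k\|,\ \|a_\infty\|\le12/R_0. \tag{3.4}$$

(c) *Claim: fix $p$ and take $R_j=R_j(p)$ for all $j$. For each $k$ and $\eta>0$ we have $\Phi_k(a_k)\le\eta d$ whenever $d=\|x-p\|$ is small enough.*

We use induction on $k$. It suffices to obtain the bound $3\eta d$ when $\eta\le\epsilon_k/5$. Choose $\rho\le R_k$ with $|F-\phi_p|\le\eta\|\cdot-p\|$ on $B(p,2\rho)$, and let $d\le\rho/2$.

We first find a competitor $a$ in the definition of $a_k$ such that
$$\phi_p(x+v)\ge F(x)+a(v)-2\eta d,\qquad\|v\|\le\rho. \tag{3.5}$$
For $k=0$ take a subgradient of $\phi_p$ at $x$. For $k\ge1$ and small $d$, the induction hypothesis gives
$$\phi_p(x+v)\ge F(x)+a_{k-1}(v)-3\epsilon_{k-1}\|v\|-2\eta d,\qquad\|v\|\le\rho.$$
The right side is concave and continuous on $X$. By the separation theorem, some continuous affine function lies above it on $X$ and below the left side on the ball. Its slope $a$ satisfies (3.5) and $\|a-a_{k-1}\|\le3\epsilon_{k-1}$.

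It follows from (3.5) that
$$F(x+v)\ge F(x)+a(v)-\eta\|v\|-3\eta d,\qquad\|v\|\le\rho. \tag{3.6}$$
If $\rho<\|v\|\le R_k$, put $t=\rho/\|v\|$. Apply (3.6) to $tv$, and (3.2) to $y=x$, $z=x+v$. This gives
$$t\,[F(x)+a(v)-F(x+v)]\le\eta\rho+3\eta d+\epsilon_k(d+\rho)\le2\epsilon_k\rho,$$
so the bracket is at most $2\epsilon_k\|v\|$. Hence $\Phi_k(a_k)\le\Phi_k(a)\le3\eta d$, which proves the claim.

(d) *The minorants.* Given $x$ and $r$, apply (b) with
$$R_k=\max\{R_k(q)\mid q\in B(x,\sqrt r)\}.$$
Let $a_{x,r}=a_\infty$ if $\|a_\infty\|\le r^{-1/4}$, and $a_{x,r}=0$ otherwise. Define
$$\ell_{x,r}(y)=c_{x,r}+a_{x,r}(y-x),\qquad c_{x,r}=\inf_{\|v\|\le r}\{F(x+v)-a_{x,r}(v)\}.$$
Since $r\|a_{x,r}\|\le1$, property (i) holds.

Fix $p$, and fix $k$ with $14\epsilon_k\le\epsilon$. Let $\zeta$ be the slope $a_k$ obtained from $x,R_0(p),\dots,R_k(p)$, and put $\ell(y)=F(x)+\zeta(y-x)$. Let $d,r\le\delta$, where $\delta$ is small in terms of $p$ and $k$.

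If $r\ge d^2$, then $p\in B(x,\sqrt r)\subseteq B(p,2\sqrt\delta)$. By (3.3), the first $k+1$ radii used for $a_{x,r}$ are those of $p$. By (3.4), $a_{x,r}=a_\infty$ and $\|a_{x,r}-\zeta\|\le6\epsilon_k$. If $r<d^2$, then $r\|a_{x,r}-\zeta\|\le d^{3/2}+12d^2/R_0(p)$. In both cases
$$r\|a_{x,r}-\zeta\|\le6\epsilon_k(r+d).$$
By (c), $F\ge\ell-2\epsilon_k(r+d)$ on $B(x,r)$. Therefore $0\le F(x)-c_{x,r}\le8\epsilon_k(r+d)$, and (3.1) follows. Q. E. D.

We use two standard facts about a superreflexive space [11, Chs. IV and VIII], both elementary for $R^n$. It has an equivalent uniformly smooth norm. Also, every open cover of an open subset has a subordinate locally finite $C^1$ partition of unity.³

**Lemma 3.2** Let $X$ be superreflexive and let $F:X\to R$ be convex to first order at every point. There are a compact space $T$ and a differentiable map $G:X\to C(T)$ with $F(y)=\max_T G(y)$ for all $y$. If $X$ is separable, one can take $T=[0,1]$.

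**Proof** We may assume that the norm is uniformly smooth. We may also assume $|F|\le1$, by subtracting a $C^1$ approximation of $F$ and adding it to $G$ afterwards.

Composing the norm with a cutoff, we obtain $\chi:X\to[0,1]$ with bounded, uniformly continuous derivative, such that $\chi(v)=1$ for $\|v\|\le1/8$ and $\chi(v)=0$ for $\|v\|\ge1$. For given $x$, put $r_i=8^{-i}$ and $\ell_i=\ell_{x,r_i}$ for $i\ge0$, and put $\ell_{-1}=-1$. Define $h_x(x)=F(x)$ and
$$h_x(y)=-1+\sum_{i\ge0}\chi\Big(\frac{y-x}{r_i}\Big)\big(\ell_i(y)-\ell_{i-1}(y)\big),\qquad y\ne x.$$
The sum is locally finite off $x$. Write $\chi_i$ for its $i$th cutoff factor, and $s=\|y-x\|$. At a point with $r_{i+1}<s\le r_i$ we have
$$h_x=(1-\chi_i)\ell_{i-1}+\chi_i\ell_i,\qquad h_x'=(1-\chi_i)\ell_{i-1}'+\chi_i\ell_i'+(\ell_i-\ell_{i-1})\chi_i'. \tag{3.7}$$
Thus $-3\le h_x\le F$ everywhere, and $F=\sup_xh_x$.

*Claim: at each $p$ the functions $h_x$ are differentiable, uniformly in $x$.*

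Given $\epsilon$, take $\delta$ from Lemma 3.1. For $d=\|x-p\|\le\delta$, take $\ell$ as in (3.1). Then $\|\ell_{x,r}'-\ell'\|\le\epsilon(1+d/r)$ for $r\le\delta$. For $0<s\le\delta/64$, (3.7) therefore gives
$$|h_x(y)-\ell(y)|\le C\epsilon(s+d),\qquad\|h_x'(y)-\ell'\|\le C\epsilon(1+d/s), \tag{3.8}$$
where $C$ depends only on $\chi$. The first inequality also holds for $s=0$. Put $\delta'=\delta/128$. There are three cases.

*Case $x=p$.* The first inequality, available for every $\epsilon$, shows that the slopes $\ell'$ converge as $\epsilon\to0$ and that $h_p$ is differentiable at $p$.

*Case $0<d\le\delta'$.* Let $\|y-p\|\le\delta'$. If $\|y-p\|\le d/2$, use the second inequality on the segment from $p$ to $y$. Otherwise use the first at $p$ and at $y$. Either way,
$$|h_x(y)-h_x(p)-\ell'(y-p)|\le9C\epsilon\|y-p\|.$$
Also $\|h_x'(p)-\ell'\|\le2C\epsilon$.

*Case $d>\delta'$.* On $B(p,\delta'/2)$ only the finitely many terms with $r_i\ge\delta'/2$ occur. Since $|\ell_i-\ell_{i-1}|\le4$ on $B(x,r_i)$, their derivatives have a modulus of continuity independent of $x$.

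This proves the claim. Together with $|h_x|\le3$ it implies $\sup_x\|h_x'(p)\|<\infty$. Hence $y\mapsto(h_x(y))_x$ is differentiable as a map into $\ell_\infty(X)$.

Let $T$ be the closure of $\{h_x\}$ in $[-3,1]^X$, and put $G(y)(h)=h(y)$. Restriction to $\{h_x\}$ identifies $C(T)$ with a closed subspace of $\ell_\infty(X)$. So $G$ is differentiable, and $\max_TG(y)=F(y)$.

If $X$ is separable, the equicontinuous family $T$ is metrizable, and hence is a continuous image of the Cantor set. Pull functions back to the Cantor set and extend them affinely across its gaps. This is a linear isometry $C(T)\to C[0,1]$ which preserves maxima. Q. E. D.

**Theorem 3.1** Let $X$ be superreflexive. Let $F_0:X\to[0,\infty)$ vanish exactly on $A$ and be convex to first order at each point of $A$. Then $A$ has a standard description with $\sigma_p=F_0'(p;\cdot)$ for all $p\in A$. If $F_0=d_A$, its residual can be taken to satisfy $d_A\le\frac32F$.

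**Proof** Cover $X\setminus A$ by the open balls with center $z\notin A$ and radius $\frac14\min(d_A(z),d_A(z)^2)$. Take a subordinate $C^1$ partition of unity $\{\lambda_j\}$, with corresponding centers $z_j$. Put $F=\sum_j F_0(z_j)\lambda_j$ off $A$, and $F=0$ on $A$.

If $\lambda_j(y)\ne0$, then
$$\|y-z_j\|\le\min\big(\tfrac13d_A(y),\,d_A(y)^2\big).$$
Let $p\in A$. The convex function $\phi_p$ belonging to $F_0$ is Lipschitz near $p$, so $F(y)=\phi_p(y)+o(\|y-p\|)$. If $F_0=d_A$, the same inequality gives $F\ge\frac23d_A$.

Off $A$ the function $F$ is positive and $C^1$. Thus Lemma 3.2 applies to $F$. With $g=-G$ we obtain a standard description whose residual is $F$, and Lemma 2.1 (b) identifies its gauges. Q. E. D.

## IV. MAIN RESULTS

By Lemma 2.1 (c), prescribing the gauges is the same as prescribing the multiplier sets. We first determine when this can be done.

**Def. 4.1** Let $A\subseteq R^n$. A family $\{\sigma_p\mid p\in A\}$ of nonnegative sublinear functions on $R^n$ is *coherent* if

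(i) each $\sigma_p$ vanishes on $LC(A,p)$, and

(ii) for each $\epsilon>0$, $A$ is a countable union of closed sets $E$ such that
$$|\sigma_q(u+v)-\sigma_p(v)|\le\epsilon\|v\|\qquad\text{for all } p,q\in E,\ u\in LC(E,q),\ v\in R^n. \tag{4.1}$$

**Theorem 4.1** Let $A\subseteq R^n$ be closed. A family $\{\sigma_p\}$ is the family of gauges of some description of $A$ if and only if it is coherent. The description can then be taken standard.

**Proof** (a) *Necessity.* Condition (i) holds because $LC(A,p)\subseteq L(p)$.

Let $\tau$ run through a countable set of sublinear functions which is dense for uniform convergence on the unit ball. For positive integers $j$, the sets
$$E=\{q\in A\mid |F(q+v)-\tau(v)|\le\tfrac\epsilon2\|v\|\ \text{ for }\|v\|\le1/j\}$$
are closed, and they cover $A$ by Remark 2.1 (a).

Let $q\in E$ and $u\in LC(E,q)$. Choose $q+\theta_mu_m\in E$ with $\theta_m\downarrow0$ and $u_m\to u$. Apply the defining inequality at these points to the increments $\theta_mv$, and divide by $\theta_m$. In the limit,
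$$|\sigma_q(u+v)-\tau(v)|\le\tfrac\epsilon2\|v\|.$$
The same holds at $p\in E$ with $u=0$. This proves (4.1).

(b) *Sufficiency.* For each $k\ge1$ enumerate a cover satisfying (4.1) with $\epsilon=2^{-k}$. Let $E_k(p)$ be its first member containing $p$, and let $M_p=1+\max_{\|v\|=1}\sigma_p(v)$.

Using Remark 2.1 (b), choose $0<\rho_k(p)\le2^{-k}M_p^{-2}$, nonincreasing in $k$, so that two conditions hold for every $j\le k$. First, $B(p,\rho_k(p))$ meets no member of the $j$th cover preceding $E_j(p)$. Second,
$$M_p\operatorname{dist}\big(q-p,LC(E_j(p),p)\big)\le2^{-k}\|q-p\|,\qquad q\in E_j(p)\cap B(p,\rho_k(p)). \tag{4.2}$$
The first condition is a familiar device for functions of the first Baire class (cf. [12]). It ensures that
$$\|p-q\|\le\min(\rho_k(p),\rho_k(q))\ \Longrightarrow\ E_k(p)=E_k(q). \tag{4.3}$$

For $y\notin A$, call a pair $(q,l)$ *admissible* if $q\in A$, $l\ge1$ and $\|y-q\|\le\rho_l(q)^2$. Its *cost* is $2^{-l}\|y-q\|$, which is at least $\|y-q\|^{3/2}\ge d_A(y)^{3/2}>0$. Choose an admissible pair whose cost is at most twice the infimum, and put $F_1(y)=\sigma_q(y-q)$. Put $F_1(y)=0$ if there is no admissible pair or if $y\in A$.

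We show that for every $p\in A$,
$$F_1(y)=\sigma_p(y-p)+o(\|y-p\|). \tag{4.4}$$
For $y\in A$ this follows from (i) and Remark 2.1 (b). So let $y\to p$ outside $A$, let $(q,l)$ be the chosen pair, and put $s=\|y-p\|$ and $t=\|y-q\|$. Every pair $(p,l')$ is eventually admissible. Hence $2^{-l}t=o(s)$, and consequently $t\to0$ and $q\to p$. Fix $k$.

*Case 1: $l\ge k$ and $\|p-q\|\le\rho_l(q)$.* For small $s$, (4.3) gives $E_k(p)=E_k(q)$. By (4.2) at the point $q$, there is $u\in LC(E_k(q),q)$ with $M_q\|p-q-u\|\le2^{-l}(s+t)$. Then (4.1), with $v=y-p$, gives
$$|\sigma_q(y-q)-\sigma_p(y-p)|\le2^{-l}(s+t)+2^{-k}s\le2^{1-k}s+o(s).$$

*Case 2: $l<k$ or $\|p-q\|>\rho_l(q)$.* Here $t=o(s)$. In the first event this follows from $2^{-l}t=o(s)$. In the second it follows from $\sqrt t\le\rho_l(q)<s+t$ and $t\le1/4$. By (i) and Remark 2.1 (b),
$$0\le\sigma_p(y-p)\le\sigma_p(q-p)+M_pt=o(s).$$
Also $0\le F_1(y)\le M_qt$, so it remains to show that $M_qt=o(s)$. If $\|p-q\|\le\rho_1(q)$, then $M_q\le M_p+1$ for small $s$, by (4.3) and (4.1). Otherwise $\rho_1(q)<2s$ for small $s$, and $M_qt\le M_q\rho_1(q)^2\le\rho_1(q)^{3/2}=o(s)$.

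Since $k$ is arbitrary, (4.4) holds. Now apply Theorem 3.1 to $F_0=F_1+d_A^2$. Q. E. D.

Since $L(p)$ is the zero set of the gauge, we obtain the criterion for W.

**Corollary 4.1** A closed set $A\subseteq R^n$ has a description satisfying W if and only if it carries a coherent family with $\{z\mid\sigma_p(z)=0\}=Co\,AD(p)$ for all $p\in A$.

The pointwise condition $Co\,AD(p)=Co\,LC(A,p)$ is necessary for W. The next result shows that it is not sufficient.

**Corollary 4.2** Let $\psi:R^{n-1}\to R$ be convex. The set $A=\{(y,t)\mid t\le\psi(y)\}$ has a description satisfying W if and only if the points of differentiability of $\psi$ form an $F_\sigma$ set.

**Proof** At $p=(y,\psi(y))$ the local cone is $\{(v,t)\mid t\le\psi'(y;v)\}$. Each of its vectors is attained by the arc
$$\theta\mapsto\big(y+\theta v,\ \psi(y+\theta v)+\theta(t-\psi'(y;v))\big). \tag{4.5}$$
Let $D$ be the part of the graph over the points of differentiability, and let $\nu(p)$ be the outer unit normal, which is continuous on $D$. Then $Co\,AD(p)=\{z\mid\langle\nu(p),z\rangle\le0\}$ for $p\in D$, and $Co\,AD(p)=R^n$ for all other $p\in A$.

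If W holds, then $D=\{p\in A\mid\sigma_p(e_n)>0\}$, where $e_n=(0,\dots,0,1)$. This is the union of the closed sets $\{p\in A\mid F(p+se_n)\ge s/j\text{ for }0\le s\le1/j\}$.

Conversely, let $D$ be the union of compact sets $\emptyset=D_0\subseteq D_1\subseteq\cdots$. Put $\sigma_p(z)=2^{-j}\max(0,\langle\nu(p),z\rangle)$ on $D_j\setminus D_{j-1}$, and $\sigma_p=0$ off $D$. The zero sets are the required ones.

Given $\epsilon$, take $J$ with $2^{-J}\le\epsilon$. On a closed subset of $A\setminus D_J$, both terms in (4.1) lie between $0$ and $\epsilon\|v\|$. On a closed set $E\subseteq D_j\setminus D_{j-1}$, every $u\in LC(E,q)$ is orthogonal to $\nu(q)$, so (4.1) holds if $\nu$ oscillates by at most $\epsilon$ on $E$. Countably many sets of these two kinds cover $A$. Thus the family is coherent. Q. E. D.

For example, let $\psi:R\to R$ be convex with a corner at each rational and nowhere else. Then $AD(p)=LC(A,p)$ everywhere. Yet no description of $A$ satisfies W, since the irrationals are not an $F_\sigma$ set.

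For KT there is no obstruction of this kind.

**Theorem 4.2** For a closed set $A\subseteq R^n$ the following are equivalent.

(a) $A$ has a description satisfying KT.

(b) For every $p\in A$, the cone $LC(A,p)$ is convex and equals $AD(p)$.

(c) $A$ has a standard description, with $Y=C[0,1]$, which satisfies KT, the error bound $d_A\le\frac32F$, and
$$\Sigma(p)=\{x^*\in LP(A,p)\mid\|x^*\|\le1\},\qquad p\in A. \tag{4.6}$$

**Proof** Clearly (c) implies (a). Also (a) implies (b), because $AD(p)\subseteq LC(A,p)\subseteq L(p)$ and $L(p)$ is convex.

Assume (b), and write $K=LC(A,p)$. Since every $z\in K$ is attainable,
$$\limsup_{\theta\downarrow0}d_A(p+\theta v)/\theta\le\operatorname{dist}(v,K).$$
If $x_\theta\in A$ is nearest to $p+\theta v$, the vectors $(x_\theta-p)/\theta$ are bounded and their cluster points lie in $K$. So the lower limit is at least $\operatorname{dist}(v,K)$. As $d_A$ is Lipschitz, the convergence is uniform on the unit sphere, and
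$$d_A(p+v)=\operatorname{dist}(v,K)+o(\|v\|).$$
Thus $d_A$ is convex to first order at $p$. Theorem 3.1 gives a standard description with the error bound and with $\sigma_p=\operatorname{dist}(\cdot,K)$. Hence $L(p)=K=AD(p)$, and (4.6) follows from Lemma 2.1 (c). Q. E. D.

**Remark 4.1** By (4.6), the cone $LP(A_Y,g(p))\cdot g'(p)$ is closed, which is an additional hypothesis in [1, Theorem 4.1 (c)]. If a differentiable $f$ attains its maximum on $A$ at $p$, then $f'(p)\in LP(A,p)$. Hence $f'(p)+\mu\cdot g'(p)=0$ for some nonnegative measure $\mu$ on $[0,1]$, carried by the zeros of $g(p)$, of mass at most $\|f'(p)\|$.

Next we show that Theorem 4.2 fails if $Y$ is required to be finite-dimensional, and also if $g$ is required to be $C^1$.

**Theorem 4.3** There is a Lipschitz function $\psi:R^2\to R$ whose epigraph $A\subseteq R^3$ has a description satisfying KT, and such that in every description of $A$ satisfying W the space $Y$ is infinite-dimensional and $g'$ is discontinuous.

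**Proof** (a) *A building block.* Fix $k\ge1$ and take the unit vectors at angles $j\pi/2k$, $1\le j\le k$. List the $N=2^k-1$ nonempty subsets $S_1,\dots,S_N$ of these vectors in order of nondecreasing size.⁴ Put
$$\tau_i(v)=\max\{\langle e,v\rangle\mid e\in S_i\cup\{0\}\}.$$
Each $\tau_i$ is nonlinear and vanishes on the negative quadrant. If $i<j$, there is $e\in S_j\setminus S_i$, and then
$$\tau_j(e)-\tau_i(e)\ge1-\cos(\pi/2k)\ge k^{-2}. \tag{4.7}$$

Let $\beta:R^2\to[0,1]$ be smooth, equal to $1$ near $0$, supported in the unit disc, and with $\|\beta'\|\le2$. For $m\ge1$, the discs with centers $c_m=-2^{-m}(1,1)$ and radii $r_m=8^{-m}$ are disjoint. They lie inside the unit disc and the negative quadrant. Define $\gamma_{N+1}=0$ and, for $i=N,\dots,1$,
$$\gamma_i(y)=\beta(y)\tau_i(y)+\sum_{m\ge1}r_m\,\gamma_{i+1}\big((y-c_m)/r_m\big).$$
The terms are nonnegative, and at each point at most one is nonzero. The series is locally finite off $0$ and is $o(\|y\|)$ at $0$. By downward induction, each $\gamma_i$

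- is supported in the unit disc and has values in $[0,1]$;
- is $3$-Lipschitz;
- is convex to first order everywhere, and smooth on a dense open set;
- satisfies $\gamma_i'(0;\cdot)=\tau_i$.

Let $P_1=\{0\}$ and $P_{i+1}=\bigcup_m(c_m+r_mP_i)$. Then $P_i\subseteq\overline{P_{i+1}}$, and $\gamma_1'(y;\cdot)=\tau_i$ for $y\in P_i$, $i\le N$. Denote $\gamma_1$ by $\Psi_k$.

(b) *The set.* Let $V_1,V_2,\dots$ list the open discs with rational center and radius, each infinitely often. Inductively choose a disc $B(z_k,s_k)\subseteq V_k$, with $s_k\le1$, inside an open set on which $\psi_1,\dots,\psi_{k-1}$ are smooth. Put
$$\psi_k(y)=k^{-2}s_k\Psi_k\big((y-z_k)/s_k\big),\qquad\psi=\sum_k\psi_k.$$
The Lipschitz constants $3k^{-2}$ have sum less than $5$. Hence $\psi$ is $5$-Lipschitz and has at every point the sublinear directional derivative $\psi'(y;\cdot)=\sum_k\psi_k'(y;\cdot)$.

The local cones of $A$ at its boundary points are the epigraphs of these derivatives. Their vectors are attained by the arcs (4.5). By Theorem 4.2, $A$ has a description satisfying KT.

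Say that $y$ has *type $(k,i)$* if $y\in z_k+s_kP_i$, where $i\le2^k-1$. At such a point $\psi_k$ is not differentiable, so each later $\psi_j$ vanishes near $y$. Therefore
$$\psi'(y;v)=k^{-2}\tau_i(v)+\langle w_k(y),v\rangle, \tag{4.8}$$
where $w_k$, the gradient of $\psi_1+\dots+\psi_{k-1}$, is continuous on $B(z_k,s_k)$.

(c) *A uniform estimate.* Take any description satisfying W. Then $L(p)=LC(A,p)$, so $\sigma_p(-e_3)>0$ on the graph of $\psi$, where $e_3=(0,0,1)$. For each positive integer $M$, consider the points $p$ of the graph such that
$$\|g(p+z)-g(p)\|\le M\|z\|\ \ (\|z\|\le1/M),\qquad F(p-se_3)\ge s/M\ \ (0\le s\le1/M).$$
These sets are closed and cover the graph. By Baire's theorem, one of them contains the graph over a rational disc $V$. Fix this $M$.

Let $p=(y,\psi(y))$ with $y\in V$. Then $\|g'(p)\|\le M$. If $t<\psi'(y;v)$, the point $p+\theta(v,t)$ lies at depth $\theta(\psi'(y;v)-t)+o(\theta)$ below the graph. Hence
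$$\sigma_p(v,t)\ge(\psi'(y;v)-t)/M. \tag{4.9}$$

Let $k\ge2$ with $V_k=V$, and put $\eta=k^{-5}$. Suppose $p$ and $q$ lie on the graph over points $y$ and $\tilde y$ of types $(k,i)$ and $(k,j)$, with $i<j$ and $\|w_k(y)-w_k(\tilde y)\|\le\eta$. Take $e$ from (4.7), and let $z=(e,\psi'(y;e))$. By (4.7)–(4.9),
$$\|z\|\le6,\qquad\sigma_p(z)=0,\qquad\sigma_q(z)\ge\frac{k^{-4}-\eta}{M}\ge\frac{1}{2Mk^4}. \tag{4.10}$$

(d) *The derivative is discontinuous.* If $g'$ were continuous, $q\mapsto\sigma_q(z)$ would be upper semicontinuous on $A$, by Lemma 2.1 (b). Take $i=1$, $j=2$, and let $q\to p$. This contradicts (4.10).

(e) *The space $Y$ is infinite-dimensional.* Suppose $\dim Y=m<\infty$. The function $\Delta_q(w)$ is upper semicontinuous in $q$, and is positively homogeneous and $1$-Lipschitz in $w$. The unit sphere of $Y$ is compact. Hence, for each $p\in A$,
$$\Delta_q\le\Delta_p+(\eta/N)\|\cdot\|\quad\text{for all $q\in A$ near $p$,}$$
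where $N=2^k-1$.

Since $P_i\subseteq\overline{P_{i+1}}$, we can successively choose points $p_i=(y_i,\psi(y_i))$, with $y_i$ of type $(k,i)$, such that
$$\Delta_{p_j}\le\Delta_{p_i}+\eta\|\cdot\|,\qquad\|w_k(y_i)-w_k(y_j)\|\le\eta,\qquad1\le i<j\le N.$$
The operators $g'(p_i)$ lie in a fixed ball of a space of dimension $3m$. That ball is covered by $O(k^{15m})$ sets of diameter $\eta$. So for large $k$ there are $i<j$ with $\|g'(p_i)-g'(p_j)\|\le\eta$. Applying (4.10) to $p_i$ and $p_j$, we get
$$\frac1{2Mk^4}\le\Delta_{p_j}(g'(p_j)z)\le\Delta_{p_i}(g'(p_i)z)+6\eta+6M\eta=\frac{6(M+1)}{k^5}.$$
This is false for large $k$, although $V_k=V$ for infinitely many $k$. Q. E. D.

Finally we let $X$ be infinite-dimensional. We say that a description has *local error bounds* if for each $p\in A$ there is a constant $c$ with $d_A\le cF$ near $p$.

**Theorem 4.4** (a) Every infinite-dimensional Banach space contains a compact set $A$ with $AD(p)=LC(A,p)=\{0\}$ for all $p\in A$, none of whose descriptions satisfies W.

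(b) Let $X$ be superreflexive. A closed set $A$ has a description with local error bounds if and only if $d_A$ is convex to first order at each point of $A$. Such a description satisfies KT if and only if $AD(p)=LC(A,p)$ for all $p\in A$.

**Proof** (a) Take a unit vector $v$, and vectors $w_m$ of norm $\frac12$ with no convergent subsequence. Let
$$A=\{0\}\cup\{(v\pm w_m)/m\mid m\ge1\}.$$
The nonzero points are isolated. A nonzero vector in $LC(A,0)$ would yield a convergent subsequence of $\{w_m\}$. So all the local cones are $\{0\}$.

The point $v/m$ is the midpoint of two points of $A$ of norm at most $2/m$. For any description, Lemma 2.1 (a) therefore gives $F(v/m)=o(1/m)$. Hence $v\in L(0)$, and W fails.

(b) Sufficiency is Theorem 3.1. For necessity, fix $p\in A$. Near $p$ we have $|F-\phi_p|\le\omega(\|\cdot-p\|)$ with $\omega$ convex, nondecreasing and $o(t)$. Indeed, take $\omega(t)=\int_0^{2t}\epsilon(s)\,ds$, where $\epsilon(s)$ is the supremum of $|F(y)-\phi_p(y)|/\|y-p\|$ over $0<\|y-p\|\le s$.

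Let $\bar y=\sum\lambda_iy_i$ be a convex combination of points in a small ball about $p$. Given $\eta>0$, choose $x_i\in A$ with
$$\|x_i-y_i\|\le\min(d_A(y_i)+\eta,\ \|y_i-p\|),$$
and put $\bar x=\sum\lambda_ix_i$. Since $F(x_i)=0$, convexity of $\phi_p$ and $\omega$ gives $F(\bar x)\le2\sum\lambda_i\omega(2\|y_i-p\|)$. Use the error bound at $\bar x$ and let $\eta\to0$. We obtain
$$d_A(\bar y)\le\sum\lambda_iH(y_i),\qquad H(y)=d_A(y)+2c\,\omega(2\|y-p\|).$$
So the convex envelope of $H$ on the small ball lies between $d_A$ and $H$. It is bounded, and hence continuous near $p$. Thus $d_A$ is convex to first order at $p$.

Lastly, if $z\in L(p)$, the error bound gives $d_A(p+\theta z)=o(\theta)$. Hence $L(p)=LC(A,p)$, which proves the assertion about KT. Q. E. D.

**Remark 4.2** We have not determined whether finite-dimensional spaces $Y$ suffice in Theorem 4.2 (a) for subsets of the plane. For infinite-dimensional $X$, we have characterized the sets admitting KT only when $X$ is superreflexive and local error bounds are also required.

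## REFERENCES

[1] P. P. Varaiya, "Nonlinear programming in Banach space," ERL Tech. Memo. M-137, University of California, Berkeley, 1965; SIAM J. Appl. Math., 15, pp. 284–293, 1967.

[2] H. W. Kuhn and A. W. Tucker, "Nonlinear programming," Proc. 2nd Berkeley Symp. on Math. Stat. and Probability, pp. 481–492, 1951.

[3] K. J. Arrow, L. Hurwicz and H. Uzawa, "Constraint qualifications in maximization problems," Naval Res. Log. Quart., 8, pp. 175–191, 1961.

[4] F. J. Gould and J. W. Tolle, "Geometry of optimality conditions and constraint qualifications," Math. Programming, 2, pp. 1–18, 1972.

[5] C. C. Agunwamba, "Optimality condition: constraint regularization," Math. Programming, 13, pp. 38–48, 1977.

[6] R. Andreani, M. da Rosa and L. D. Secchin, "Reparametrization of feasible sets: new constraint qualifications for nonlinear programming and their properties," preprint, Optimization Online, 2025.

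[7] J. E. Spingarn, "Submonotone subdifferentials of Lipschitz functions," Trans. Amer. Math. Soc., 264, pp. 77–89, 1981.

[8] J. Duda and L. Zajíček, "Semiconvex functions: representations as suprema of smooth functions and extensions," J. Convex Anal., 16, pp. 239–260, 2009.

[9] D. Aussel, A. Daniilidis and L. Thibault, "Subsmooth sets: functional characterizations and related concepts," Trans. Amer. Math. Soc., 357, pp. 1275–1301, 2005.

[10] V. Aversa, M. Laczkovich and D. Preiss, "Extension of differentiable functions," Comment. Math. Univ. Carolin., 26, pp. 597–609, 1985.

[11] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[12] P.-Y. Lee, W.-K. Tang and D. Zhao, "An equivalent definition of functions of the first Baire class," Proc. Amer. Math. Soc., 129, pp. 2273–2275, 2001.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," J. Approx. Theory, 10, pp. 227–236, 1974.

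## FOOTNOTES

1. Derivatives are taken in the sense of Fréchet and are required to exist at every point.

2. Arcs are continuous. The results and proofs are unchanged if continuity is required only at $\theta=0$.

3. The usual statement concerns covers of $X$. An open set $U$ is a union of closed sets $K_m\subseteq U_m$, where $\{U_m\}$ is a locally finite open cover of $U$. Apply the usual statement to the cover formed by $X\setminus K_m$ and the traces of the given cover on $U_m$. Discard the functions belonging to $X\setminus K_m$, collect the rest over all $m$, and divide by their sum.

4. Taking convex hulls of subsets of points on a circle is the usual way to obtain many well-separated convex sets; cf. [13].
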